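# A Note on a Dual Proof of Two-Grid Convergence for Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Toeplitz systems $Au=b$ whose generating function $f$ is even and bounded below by a positive multiple of $1-\cos\theta$ or of $1+\cos\theta$. Sun, Chan and Chang showed that the two-grid method for these systems satisfies the correcting condition with a constant independent of the size $n$. It therefore converges uniformly in $n$ when $f$ is bounded and the Richardson parameter is suitably chosen. We give a short, self-contained proof of their theorem with the same constants. It rests on one observation: on the null space of the projector, inverting the second-difference matrix amounts to erasing every other entry of a vector. No interpolant is constructed or estimated, and all sizes and both signs are treated together.

**AMS(MOS) subject classifications.** 65F10, 65N55.

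**Key Words:** Two-Grid Method, Toeplitz Matrices, Richardson Method, Correcting Condition.

## 1 Introduction

Let $f$ be a real, even, integrable function on $[-\pi,\pi]$, with Fourier coefficients

$$a_k=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\exp(-ik\theta)\,d\theta .$$

It generates the real symmetric Toeplitz matrices $A=\mathcal T_n[f]=(a_{j-k})_{j,k=1}^n$. Writing $\hat x(\theta)=\sum_j x_j\exp(ij\theta)$ for $x\in\mathbb R^n$, we have

$$x^TAx=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,|\hat x(\theta)|^2\,d\theta . \tag{1}$$

Thus inequalities between generating functions pass to the matrices. If $f$ is continuous, nonnegative and has a zero, the smallest eigenvalue of $A$ tends to $0$ as $n$ grows, see Grenander and Szegő [1], and the Richardson iteration alone becomes slow.

Fiorentino and Serra [2, 3] combined this iteration with a coarse grid correction and analyzed the resulting two-grid method (TGM) for band $\tau$ matrices. Sun, Chan and Chang [4, Theorem 3] obtained the corresponding theorem for Toeplitz matrices with $f\ge\gamma(1\mp\cos\theta)$, $\gamma>0$; see also [5]. Serra-Capizzano [6] extended their approach to a zero of any finite order. For circulant matrices there is a second route, which reduces the problem to small blocks by the Fourier transform; see for instance Charina, Donatelli, Romani and Turati [7].

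The proof in [4] constructs an interpolant of a given vector. It expands the squared interpolation error, bounds the cross terms, and reassembles the sum into the quadratic form of $L=\mathcal T_n[1-\cos\theta]$. Even $n$ is reduced to odd $n$ by an embedding. Two theorems of Ruge and Stüben [8] then turn the estimate into a convergence rate.

In this note we work instead with the vectors $r$ that the projector $P$ annihilates. The equations $Pr=0$ say precisely that $r=Lw$, where $w$ is $r$ with its even-numbered entries erased. One application of the Cauchy–Schwarz inequality gives an estimate for all such $r$. The least-squares residual and the residual left by the coarse grid correction are both of this kind. So this one estimate replaces both the interpolation calculation and the passage from the correcting condition to a residual bound.

Several ingredients are known. The identity $r=Lw$ is a transposed form of the classical fact that, in one dimension, the hat functions at the new nodes are energy-orthogonal to the coarse space. This fact lies behind cyclic reduction and hierarchical bases, cf. Yserentant [9]. The comparison of $A$ with $L$ is taken from [4], and was made into a general principle by Serra-Capizzano and Tablino-Possio [10]. The estimate of the smoothing step follows Brandt [11] and Ruge and Stüben [8], and we write it out in full. Our contribution is the null-space argument for the theorem of [4], which we have not seen elsewhere.

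The method is described in §2, and the whole proof is in §3. Examples are given in §4. In §5 we explain why the smoother must be restricted and apply the same identity to other projectors. We conclude in §6.

## 2 The Two-Grid Method for Toeplitz Matrices

Let $n\ge2$. For $x\in\mathbb R^n$ we put $x_0=x_{n+1}=0$. Throughout, one takes either all the upper signs or all the lower signs. We assume that for some $\gamma>0$,

$$f(\theta)\ge\gamma\,(1\mp\cos\theta),\qquad \theta\in[-\pi,\pi]. \tag{2}$$

The two choices of sign are conditions (4) and (5) of [4]. The matching projector is the $\lfloor n/2\rfloor$-by-$n$ matrix $P$ given by

$$(Px)_k=2x_{2k}\pm(x_{2k-1}+x_{2k+1}),\qquad 1\le k\le\lfloor n/2\rfloor . \tag{3}$$

It has full rank, because its even-numbered columns form $2I$. We also use $L=\mathcal T_n[1\mp\cos\theta]$, that is,

$$(Lx)_j=x_j\mp\tfrac12(x_{j-1}+x_{j+1}),\qquad 1\le j\le n .$$

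By (1) and (2), we have, as quadratic forms,

$$0<\gamma L\le A. \tag{4}$$

One step of TGM is a Richardson step with parameter $\rho$, followed by an exact coarse grid correction. Its iteration matrix is $G=TS$, where

$$S=I-\frac1\rho A,\qquad T=I-P^T(PAP^T)^{-1}PA .$$

## 3 Convergence Analysis

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm. Let $\|\cdot\|_1$ be the norm of the energy inner product $\langle x,y\rangle_1=\langle Ax,y\rangle$. The *convergence factor* of TGM is the operator norm $\|G\|_1$.

In the energy inner product, $S$ is self-adjoint and $T$ is the orthogonal projection onto $\ker(PA)$. Indeed, $PAT=0$, and $I-T$ maps into the range of $P^T$, which is energy-orthogonal to $\ker(PA)$.

We begin with the estimate on the null space of $P$.

**Theorem 1** *Let $f$ be even and integrable and satisfy (2), and let $P$ be given by (3). If $Pr=0$, then*

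$$\gamma\,\langle r,x\rangle^2\le\|r\|^2\,\|x\|_1^2,\qquad\forall x\in\mathbb R^n. \tag{5}$$

**Proof:** Let $w$ be $r$ with its even-numbered entries replaced by zeros. Then

$$Lw=r. \tag{6}$$

In an odd row this holds because both neighbors of $w_j=r_j$ are zero. In an even row it reads $\mp\frac12(r_{j-1}+r_{j+1})=r_j$, which is the equation $(Pr)_{j/2}=0$.

Hence $\langle Lw,w\rangle=\langle r,w\rangle=\|w\|^2\le\|r\|^2$. The Cauchy–Schwarz inequality for $L$ and (4) now give

$$\gamma\langle r,x\rangle^2=\gamma\langle Lw,x\rangle^2\le\langle Lw,w\rangle\,\gamma\langle Lx,x\rangle\le\|r\|^2\|x\|_1^2 .\qquad\square$$

The theorem of Sun, Chan and Chang follows from two choices of $r$.

**Theorem 2** *Let $f$ be even and integrable and satisfy (2), and let $P$ be given by (3). Put $\beta=a_0/\gamma$, which does not depend on $n$.*

*(i) The correcting condition holds:*

$$\min_{y\in\mathbb R^{\lfloor n/2\rfloor}}a_0\|x-P^Ty\|^2\le\beta\,\|x\|_1^2,\qquad\forall x\in\mathbb R^n. \tag{7}$$

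*(ii) If $\rho>\lambda_{\max}(A)/2$, then*

$$\|G\|_1\le\sqrt{1-\frac\alpha\beta},\qquad\text{where}\quad \alpha=\Bigl(2-\frac{\lambda_{\max}(A)}\rho\Bigr)\frac{a_0}\rho\in(0,\beta]. \tag{8}$$

*Thus the convergence factor is bounded below $1$ uniformly in $n$ whenever $\alpha$ stays away from $0$. This is so if $f\le M$ and $\rho$ is either $\lambda_{\max}(A)$ or a fixed number greater than $M/2$.*

**Proof:** (i) Let $r=x-P^Ty$ be the least-squares residual. Then $Pr=0$ and $\langle r,x\rangle=\|r\|^2$. So (5) gives $\gamma\|r\|^2\le\|x\|_1^2$, which is (7).

(ii) Let $v$ lie in the range of $T$, and let $r=Av$. Then $Pr=0$ and $\langle r,v\rangle=\|v\|_1^2$. So (5) gives $\gamma\|v\|_1^2\le\|r\|^2$. Since $Sv=v-r/\rho$,

$$\|Sv\|_1^2=\|v\|_1^2-\frac2\rho\|r\|^2+\frac1{\rho^2}\langle Ar,r\rangle\le\|v\|_1^2-\frac\alpha{a_0}\|r\|^2\le\Bigl(1-\frac\alpha\beta\Bigr)\|v\|_1^2 .$$

As $P$ has fewer rows than columns, we may take $v\ne0$, and so $\alpha\le\beta$. Since $T$ is an orthogonal projection, $\|ST\|_1^2\le1-\alpha/\beta$. The matrix $G=TS$ is the energy adjoint of $ST$ and has the same norm. This proves (8).

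Finally, $f\le M$ implies $\lambda_{\max}(A)\le M$ by (1). The two stated choices of $\rho$ then give $\alpha\ge a_0/M$ and $\alpha\ge(2-M/\rho)a_0/\rho$, respectively. $\square$

The constants $\alpha$ and $\beta$ are those of [4, (10) and (14)]. The remaining sections are not needed for the proof.

## 4 Examples

If $f\le M$ and $\rho=M$, then (8) gives $\|G\|_1\le\sqrt{1-\gamma/M}$ for every $n$. Table 1 lists this bound, rounded up, for the three continuous test functions of [4, §4].

| $f(\theta)$ | admissible $\gamma$ | $M$ | bound |
|---|---|---|---|
| $6-4\cos\theta-2\cos2\theta=4(1-\cos\theta)(2+\cos\theta)$ | $4$ | $9$ | $0.746$ |
| $\lvert\theta\rvert$ | $1$ | $\pi$ | $0.826$ |
| $\theta^2$ | $2$ | $\pi^2$ | $0.893$ |

Table 1: Bounds on the Two-Grid Convergence Factor.

The constant $\beta=a_0/\gamma$ cannot be lowered in general. Take $f=1-\cos\theta$, so that $a_0=\gamma=1$. For odd $n$, the vector $x=(1,0,-1,0,1,\dots)^T$ satisfies $Px=0$ and $Ax=x$. Both sides of (7) then equal $\|x\|^2$.

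## 5 Remarks on the Choice of the Smoother and the Projector

In [4], uniform convergence is deduced from the bound (8), so the requirement that $\alpha$ stay away from $0$ is implicit there. It can fail in two ways, and each can destroy uniform convergence.

First, $\rho$ may be unbounded. Since $A>0$ has trace $na_0$, more than $n/2$ of its eigenvalues are at most $2a_0$. The span of their eigenvectors therefore contains some $v\neq0$ with $PAv=0$. For this vector,

$$\langle Gv,v\rangle_1=\langle Sv,v\rangle_1\ge(1-2a_0/\rho)\|v\|_1^2 .$$

So uniform convergence forces $\rho$, and with it $\lambda_{\max}(A)<2\rho$, to be bounded.

Second, $\rho$ may approach $\lambda_{\max}(A)/2$. Take $f=1-\cos\theta$, $\rho=1$, $n=2k+1$ and $v=(1,0,1,\dots,0,1)^T$. Then $PAv=0$ and $Sv=(0,1,0,\dots,1,0)^T$. Hence

$$\|G\|_1^2=\|ST\|_1^2\ge\frac{\|Sv\|_1^2}{\|v\|_1^2}=\frac k{k+1}\longrightarrow1 .$$

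We turn to the projector. Identity (6) does not depend on $L$ being tridiagonal. What matters is that its off-diagonal part couples only indices of opposite parity. This gives the following variant.

**Theorem 3** *Let $c(\theta)$ be a real cosine polynomial containing only odd frequencies, and let $P$ consist of the even-numbered rows of $2\mathcal T_n[1+c]$. Let $f$ be even and integrable, with $f\ge\gamma(1-c)^2$ for some $\gamma>0$. Then (5) holds whenever $Pr=0$, and all the conclusions of Theorem 2 hold.*

**Proof:** As before, $A>0$ and the even-numbered columns of $P$ form $2I$. Put $C=\mathcal T_n[c]$ and $L=I-C$. Let $Pr=0$, and define $w$ as in Theorem 1. For odd $j$ we have $(Cw)_j=0$, and for even $j$ we have $(Cw)_j=(Cr)_j=-r_j$. So $Lw=r$ again.

The entries of $Lx$ are Fourier coefficients of $(1-c)\hat x$. Bessel's inequality and (1) therefore give $\gamma\|Lx\|^2\le\|x\|_1^2$, and

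$$\gamma\langle r,x\rangle^2=\gamma\langle w,Lx\rangle^2\le\|r\|^2\|x\|_1^2 .$$

This is (5), and the proof of Theorem 2 applies unchanged. $\square$

With $c=\pm\cos\theta$, the projector is still (3), and the hypothesis $f\ge\gamma(1\mp\cos\theta)^2$ allows a zero of order four. We claim no priority for the treatment of higher-order zeros, for which see [6] and, in the circulant case, [7]. Theorem 3 shows only that the same short argument reaches them.

## 6 Concluding Remarks

We have reproved the theorem of Sun, Chan and Chang under its original hypotheses and with its original constants. The proof uses the comparison $\gamma L\le A$, the identity $Lw=r$ on the null space of $P$, one Cauchy–Schwarz inequality, and the expansion of $\|v-r/\rho\|_1^2$. It quotes no result from multigrid theory. Like the original theorem, it concerns two grids with an exact coarse solve, and makes no assertion about the V-cycle.

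## References

[1] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, 2nd Ed., Chelsea, New York (1984).

[2] G. Fiorentino and S. Serra, *Multigrid Methods for Toeplitz Matrices*, Calcolo, **28** 283–305 (1991).

[3] S. Serra, *Multi-Iterative Methods*, Comput. Math. Appl., **26** 65–87 (1993).

[4] H.-W. Sun, R. H. Chan and Q.-S. Chang, *A Note on the Convergence of the Two-Grid Method for Toeplitz Systems*, Comput. Math. Appl., **34** 11–18 (1997).

[5] R. H. Chan, Q.-S. Chang and H.-W. Sun, *Multigrid Method for Ill-Conditioned Symmetric Toeplitz Systems*, SIAM J. Sci. Comput., **19** 516–529 (1998).

[6] S. Serra-Capizzano, *Convergence Analysis of Two-Grid Methods for Elliptic Toeplitz and PDEs Matrix-Sequences*, Numer. Math., **92** 433–465 (2002).

[7] M. Charina, M. Donatelli, L. Romani and V. Turati, *Multigrid Methods: Grid Transfer Operators and Subdivision Schemes*, arXiv:1608.03524.

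[8] J. Ruge and K. Stüben, *Algebraic Multigrid*, in Multigrid Methods, Ed: S. McCormick, SIAM, Philadelphia (1987).

[9] H. Yserentant, *On the Multi-Level Splitting of Finite Element Spaces*, Numer. Math., **49** 379–412 (1986).

[10] S. Serra-Capizzano and C. Tablino-Possio, *A Proposal of Multigrid Methods for Hermitian Positive Definite Linear Systems Enjoying an Order Relation*, arXiv:0804.3016.

[11] A. Brandt, *Algebraic Multigrid Theory: The Symmetric Case*, Appl. Math. Comput., **19** 23–56 (1986).
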